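# Escaping Saddle Points with Clipped Gradients: Beyond First-Order Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how well saddle points can be avoided when only clipped per-sample gradients are available. With clipping threshold $C$ and gradient variation $\sigma^2$, the gradient norm is known to stall at $\Theta(\sigma^2/C)$. For $L$-smooth losses whose average has a $\rho$-Lipschitz Hessian, and for $C\ge60\sigma$, we prove that the unavoidable negative curvature is $\Theta(\min\{\sigma\sqrt{\rho/C},\,L\sigma^2/C^2\})$. We propose **Co**variance **P**ower iteration with bias **E**nvelopes (CoPE), which reaches both limits with polynomially many queries, up to the fourth root of a logarithm in the curvature. Besides the mean clipped gradient, CoPE uses the second moment of the gradients on which clipping is active. Both statistics can be released under local differential privacy. The mean alone is not enough: in dimension $d$, polynomially many queries to it multiply the first term of the limit by $\tilde\Omega(d^{1/4})$.

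## 1 INTRODUCTION

Private distributed learning limits the influence of each data sample by clipping its gradient (Abadi et al., 2016). We study what this operation costs in the non-convex empirical risk minimization problem

$$\min_{x\in\mathbb R^d}F(x):=\frac1{MN}\sum_{i=1}^M\sum_{j=1}^Nf_{ij}(x),\tag{1}$$

where $f_{ij}$ is the loss of sample $j$ on client $i$.

The cost in gradient norm is well understood. Koloskova et al. (2023) show that clipped stochastic gradient descent (SGD) stalls at $\min\{\sigma,\sigma^2/C\}$. Huang, Zhang and Ling (2025) extend this lower bound to the class $\mathcal A_C$ of all algorithms that see only clipped gradients. For $C\ge16\sigma$, the noiseless version of their algorithm PriSMA attains it. Thus, at first order, averaging the clipped gradients loses at most a constant factor.

A small gradient does not exclude a saddle point. We therefore ask for the limit of $\mathcal A_C$ in terms of the *curvature error*

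$$\lambda^-(x):=\max\{0,-\lambda_{\min}(\nabla^2F(x))\},$$

and whether averaging remains sufficient.

Works on private second-order stationarity avoid the clipping bias. Ganesh et al. (2023) assume Lipschitz losses. Avdiukhin et al. (2024) choose the threshold so that clipping is inactive with high probability. Tao et al. (2025) assume unbiased gradients and list clipping among the limitations of their analysis.

The closest results concern gradients with an arbitrary error of norm at most $\nu$. Yin et al. (2019) obtain curvature error $\tilde{\mathcal O}(d^{1/5}\nu^{2/5})$ for constant $L$ and $\rho$, and prove a lower bound of $\Omega(\sqrt\nu)$. The smoothing method of Jin et al. (2018) gives $\mathcal O(d^{1/4}\sqrt{\rho\nu})$. Even if the clipping bias were $\mathcal O(\sigma^2/C)$ everywhere, these guarantees would grow polynomially with the dimension. Daneshmand et al. (2018) remove the dimension for unbiased SGD, but assume that its noise correlates with the direction of negative curvature.

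**Contributions.** Let $C\ge60\sigma$ and define

$$\gamma_*:=\min\Big\{\sigma\sqrt{\frac\rho C},\ \frac{L\sigma^2}{C^2}\Big\}.\tag{2}$$

**C1)** We prove that the optimal curvature error of $\mathcal A_C$ is $\Theta(\gamma_*)$. We also determine it when every loss has a Lipschitz Hessian.

**C2)** We design CoPE, which attains gradient norm $\mathcal O(\sigma^2/C)$ and curvature error $\mathcal O(K^{1/4}\gamma_*)$ with polynomially many queries, where $K$ is logarithmic in the problem parameters. With enough data, the same guarantee holds under local differential privacy (LDP).

**C3)** We prove that algorithms making polynomially many queries to the mean clipped gradient lose a factor $\tilde\Omega(d^{1/4})$ in the first term of (2). This covers full-batch PriSMA.

**Notations.** We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $\mathbb E_{ij}$ for the average over samples. We write $\|u\|_A^2=u^\top Au$ and $p:=\sigma^2/C^2$. A tilde on $\mathcal O$ or $\Omega$ hides logarithmic factors.

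## 2 PRELIMINARIES ON CLIPPING AND LDP

Let $\mathrm{clip}_C$ be the projection onto the ball of radius $C$. Both $\mathrm{clip}_C$ and $I-\mathrm{clip}_C$ are nonexpansive. Write $c_{ij}(x):=\mathrm{clip}_C(\nabla f_{ij}(x))$ and

$$G_i(x):=\frac1N\sum_jc_{ij}(x),\qquad S_i(x):=\frac1{NC^2}\sum_{j:\,\|c_{ij}(x)\|=C}c_{ij}(x)c_{ij}(x)^\top.$$

Let $G$ and $S$ be their averages over the clients.

**Definition 1.** *A possibly randomized algorithm belongs to $\mathcal A_C$ if it accesses (1) only through queries, where a query at $x$ returns all $c_{ij}(x)$. It is* mean-only *if it uses only $G_1(x),\dots,G_M(x)$ from each reply.*

As in Huang et al. (2025), $(\epsilon,\delta)$-LDP means that each client's messages, given those of the others, are $(\epsilon,\delta)$-differentially private with respect to replacing one of its samples.

**Fact 1** (Mironov, 2017)**.** *Suppose a client answers $Q$ adaptive queries of $\ell_2$-sensitivity $s$, adding $\mathcal N(0,z^2I)$ noise to each. For any $\alpha>1$ and $\delta\in(0,1)$, it satisfies $\big(\frac{\alpha Qs^2}{2z^2}+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-LDP.*

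## 3 ALGORITHM DEVELOPMENT

CoPE uses the constants $L,\sigma,\rho,\Delta$ of Assumptions 1–3 below. At a query point $y$, the clients send $G_i(y)$ and $S_i(y)$, possibly with noise. The server averages them into $\hat G(y)$ and a symmetrized $\hat S(y)$. Set

$$W(y):=2\sigma^2\hat S(y)+\frac{\sigma^2p}dI,\qquad\nu:=\frac{4\sigma^2}C,\qquad r:=100\nu.\tag{3}$$

A *$\lambda$-test* at $x$ either returns a unit vector $w$ with $w^\top\nabla^2F(x)w\le-\lambda/2$, or accepts. It may accept only if $\lambda^-(x)\le2\lambda$. The outer loop combines such a test with the usual random-sign curvature step (Allen-Zhu, 2018).

> **Algorithm 1: CoPE**
>
> Start at $x=0$ and repeat at most $T$ times:
> 1. Query $x$. If $\|\hat G(x)\|>2\nu$, set $x\leftarrow x-\hat G(x)/(2L)$.
> 2. Otherwise run a $\lambda$-test at $x$. If it accepts, stop. If it returns $w$, set $x\leftarrow x\pm\frac\lambda{2\rho}w$ with a uniformly random sign.
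>
> Output $x$.

The main component is the test in Algorithm 2. It maintains a symmetric model $P$ of the Hessian. To *probe* a displacement $\xi$ is to query $x+\xi$ and compute the residual $R=\hat G(x+\xi)-P\xi$. The probe *passes* if $\|R\|\le6\nu$. Otherwise it *fails*, and the model is corrected by

$$P\leftarrow P+\frac{\nu\,(R\xi^\top+\xi R^\top)}{2\|R\|\|\xi\|^2}.\tag{4}$$

This is a perceptron-type variant of the symmetric secant update of Powell (1970).

> **Algorithm 2: Envelope test**
>
> Start with $P=0$. Whenever a probe fails, apply (4) and return to Step 1.
> 1. If $P$ has a unit eigenvector $w$ with eigenvalue $-\mu<-\lambda$, probe $rw/\mu$. If the probe passes, return $w$.
> 2. Otherwise set $D=P+2\lambda I$ and $\Sigma_0=\frac{\nu^2}dI$. For $k=0,\dots,K-1$, draw $\zeta_1,\dots,\zeta_m$ independently from $\mathcal N(0,\Sigma_k)$. Probe $D^{-1}\zeta_l$ whenever $\|\zeta_l\|<r$, obtaining $R_l$ and $W_l$. Set
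> $$\Sigma_{k+1}=\frac{64}m\sum_{l:\,\|\zeta_l\|<r}\big(R_lR_l^\top+W_l\big)+\frac{32\nu^2}dI.\tag{5}$$
> 3. Accept.

**The bias reveals its own direction.** A random probe has only a $1/\sqrt d$ fraction of its length along a direction of negative curvature. A bias concentrated on that direction can cancel the response. However, the clipping bias is a combination of the clipped gradients, so it lies in the observable ellipsoid defined by $W$. Adding $W$ in (5) makes the next covariance dominate the second moment of the unbiased residuals. The bias therefore cannot prevent geometric growth, while each $W_l$ has trace at most $\nu^2$.

The envelope is valid only where $\|\nabla F\|\le C/2$, and a probe along a direction of large positive curvature may leave this region. The preconditioner $D^{-1}$ shortens such probes. Any probe that still leaves the region fails and improves the model.

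## 4 ANALYSIS

We use the two assumptions of Huang et al. (2025) and a standard second-order one.

**Assumption 1** ($L$-smoothness)**.** *Each $\nabla f_{ij}$ is $L$-Lipschitz.*

**Assumption 2** (Bounded gradient variation)**.** *For all $x$, $\mathbb E_{ij}\|\nabla f_{ij}(x)-\nabla F(x)\|^2\le\sigma^2$.*

**Assumption 3** (Lipschitz Hessian and finite gap)**.** *$\nabla^2F$ is $\rho$-Lipschitz and $F(0)-\inf F\le\Delta$.*

Throughout, $C\ge60\sigma$, so that $p\le1/3600$ and $\nu\le C/900$. The lower bounds also assume $N\ge256/p$, so that a fraction of order $p$ of a client's samples exists.

### 4.1 Lower Bound of Clipping-based Algorithms

**Theorem 1** (Curvature limit of $\mathcal A_C$)**.** *Let $\Delta\ge\sigma^4/(C^2\gamma_*)$. For every algorithm in $\mathcal A_C$, with any number of queries, there is a problem satisfying Assumptions 1–3 on which its output obeys $\lambda^-(\hat x)\ge\gamma_*/1024$ with probability at least $1/3$.*

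### 4.2 Utility of CoPE

To cover privacy noise later, we allow the replies to carry any fixed sequence of additive errors such that

$$\|\hat G-G\|\le C\tau,\qquad\|\hat S-S\|\le\tau,\qquad\tau:=\frac p{4d}\min\Big\{1,\frac{pL^2}{\rho C}\Big\}.\tag{6}$$

**Lemma 1** (Bias envelope)**.** *Under Assumption 2 and (6), the following hold at every $y$.*

*(i) $\|\hat G(y)-\mathrm{clip}_C(\nabla F(y))\|\le C/8$.*

*(ii) If $\|\nabla F(y)\|\le C/2$, then $e=\hat G(y)-\nabla F(y)$ satisfies $ee^\top\preceq W(y)$, and $\operatorname{tr}W(y)\le\nu^2$. In particular, $\|e\|\le\nu$.*

Define

$$\kappa:=1+\frac L{\sqrt{\rho\nu}},\quad K:=\lceil\log_2(5000d^{3/2}\kappa)\rceil,\quad\lambda:=\min\{100K^{1/4}\sqrt{\rho\nu},\ 22pL\}.\tag{7}$$

CoPE uses Algorithm 2 when the first term of the minimum is smaller. Otherwise it uses the finite-difference test of Lemma C.2.

**Theorem 2** (Utility of CoPE)**.** *Suppose Assumptions 1–3 and (6) hold. For $\theta\in(0,1)$, let $T=\lceil\frac{2\Delta}\theta\max\{\frac{2L}{\nu^2},\frac{24\rho^2}{\lambda^3}\}\rceil$. CoPE makes at most $Q=T\cdot\tilde{\mathcal O}(d^3\kappa^6+d^2p^{-2})$ queries. With probability at least $1-\theta$,*

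$$\|\nabla F(\hat x)\|\le\frac{12\sigma^2}C,\qquad\lambda^-(\hat x)\le\min\Big\{400K^{1/4}\sigma\sqrt{\frac\rho C},\ \frac{44L\sigma^2}{C^2}\Big\}.\tag{8}$$

*If the number of queries may be exponential in $d$, the factor $K^{1/4}$ can be removed.*

Theorems 1 and 2 show that the limit of $\mathcal A_C$ is $\Theta(\gamma_*)$. Reaching it costs only a constant factor in gradient norm.

### 4.3 Privacy of CoPE

**Corollary 1** (LDP guarantee)**.** *Let $\alpha=1+\frac2\epsilon\log\frac1\delta$ and $z=\frac3N\sqrt{\alpha Q/\epsilon}$. Let each client add independent $\mathcal N(0,z^2)$ noise to every entry of $(G_i/C,S_i)$ and answer at most $Q$ queries. The server halts if a step is undefined. Then CoPE satisfies $(\epsilon,\delta)$-LDP on every dataset. If Assumptions 1–3 hold and*

$$\sqrt MN\ge\frac3\tau\sqrt{\frac{\alpha Q}\epsilon}\Big(2d+\sqrt{2\log(Q/\theta)}\Big),\tag{9}$$

*then (8) holds with probability at least $1-2\theta$.*

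The right-hand side of (9) is polynomial in the problem parameters and does not depend on $M$ or $N$.

### 4.4 Lower Bound of Mean-only Algorithms

**Theorem 3** (Cost of averaging)**.** *There is an absolute constant $c>0$ such that the following holds. Consider a mean-only algorithm with at most $Q$ queries, where $\ell:=\log(20(Q+1))\le cd$. Let*

$$\gamma:=c\min\Big\{\Big(\frac d\ell\Big)^{1/4}\sigma\sqrt{\frac\rho C},\ \frac{L\sigma^2}{C^2}\Big\},\qquad\Delta\ge\frac{\gamma^3}{c\rho^2}.$$

*There is a problem satisfying Assumptions 1–3 on which, with probability at least $9/10$,*

$$\lambda^-(\hat x)\ge\gamma\quad\text{or}\quad\|\nabla F(\hat x)\|\ge\min\{C/2,\ \gamma^2/\rho\}.$$

For example, take $C=60\sigma$ and $L=d^{1/4}\sqrt{\rho\sigma}$ with $d$ large. CoPE has curvature error $\mathcal O(\sqrt{\rho\sigma}\log^{1/4}d)$. A mean-only algorithm with polynomially many queries and the same gradient guarantee has error $\tilde\Omega(d^{1/4}\sqrt{\rho\sigma})$. This is within logarithms of the bound $L$ that holds at every point.

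**Tightness.** The exponent $1/4$ is sharp when $\sqrt d\,\nu\le C/900$. The analysis of Algorithms 1 and 2 uses only the conclusions of Lemma 1 and $\nu\le C/900$. It therefore applies with $W$ replaced by $\nu^2I$ and the level $\nu$ replaced by $\sqrt d\,\nu$. The resulting algorithm is mean-only and matches Theorem 3 up to logarithms.

**Smoother individual losses.** Assumption 3 concerns only $F$. Imposing it on every sample changes the dependence on $C$.

**Theorem 4.** *Suppose also that every $\nabla^2f_{ij}$ is $\rho$-Lipschitz, and let $\gamma'_*:=\min\{\sigma^2\sqrt\rho/C^{3/2},\,L\sigma^2/C^2\}$. Theorem 1 holds on this class with $\gamma_*'$ in place of $\gamma_*$. Conversely, an algorithm in $\mathcal A_C$ with polynomially many queries attains $\|\nabla F(\hat x)\|\le12\sigma^2/C$ and $\lambda^-(\hat x)\le160\gamma_*'$ with probability at least $1-\theta$.*

## 5 CONCLUSIONS

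Clipping leaves a curvature error of $\Theta(\gamma_*)$, independently of the dimension. Polynomially many queries to the mean clipped gradient cannot reach this limit in general. With one more aggregate statistic, CoPE reaches it up to a factor $K^{1/4}$.

Thresholds below $60\sigma$ remain open, as does the necessity of $K^{1/4}$ for polynomially many queries. Theorem 3 does not cover mini-batch methods, whose fluctuations carry information beyond the mean. We have not optimized the query and sample bounds, and make no claim of practical efficiency.

# Appendices

## A Proofs for the lower bounds

In both constructions all clients hold the same losses. Let $q:=\lfloor Np/256\rfloor/N\in[p/512,p/256]$.

**Proof of Theorem 1.** We hide the sinusoid of Yin et al. (2019) in rare large gradients, as in the first-order constructions of Koloskova et al. (2023) and Huang et al. (2025).

Let $s=x^{(1)}$ and $\omega=\min\{L/C,\sqrt{\rho/(qC)}\}$. A fraction $q$ of the losses equal $2Cs-\frac C\omega\cos(\omega s+\vartheta)$. The others equal $-2Cqs/(1-q)$. Then

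$$F(x)=-\frac{qC}\omega\cos(\omega s+\vartheta).$$

Assumption 1 holds because $C\omega\le L$. The variation is at most

$$\mathbb E_{ij}\|\nabla f_{ij}\|^2\le9qC^2+\frac{4q^2C^2}{1-q}\le10qC^2\le\sigma^2.$$

The Hessian of $F$ has Lipschitz constant $qC\omega^2\le\rho$. Since $qC\omega\ge\gamma_*/512$, the gap is at most $2qC/\omega\le\sigma^4/(C^2\gamma_*)$.

The rare losses have slope in $[C,3C]$, so no clipped gradient depends on $\vartheta$. Draw $\vartheta$ uniformly from $[0,2\pi)$. It is independent of $\hat x$, so with probability $1/3$,

$$\partial_s^2F(\hat x)=qC\omega\cos(\omega\hat x^{(1)}+\vartheta)\le-qC\omega/2.$$

Some fixed $\vartheta$ achieves at least this probability. □

**Proof of Theorem 3.** We hide a direction in a thin slab, as in Jin et al. (2018). The new step is to realize the required gradient error exactly by clipping.

*The objective.* Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $[-2,2]$ and to $0$ outside $(-3,3)$. Fix a smooth convex $\Upsilon$ on $[0,\infty)$ that vanishes on $[0,1]$ and has slope $1$ on $[2,\infty)$. For a unit vector $v$, write $s=\langle v,x\rangle$. For $0<s_0\le r_0$, define

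$$V=ar_0\Upsilon(\|x\|/r_0),\qquad\Psi=-\gamma s^2\varphi(\|x\|/r_0),\qquad\psi=\Psi\,\varphi(s/s_0).$$

Let $F=V+\Psi$ and $U=\Psi-\psi$. The $j$-th derivative of $\|x\|$ has operator norm $\mathcal O(\|x\|^{1-j})$ for $j\le3$, uniformly in $d$. Hence an absolute constant $c_1\ge1$ satisfies, for $j=2,3$,

$$\|\nabla^j\Psi\|\le c_1\gamma r_0^{2-j},\quad\|\nabla^jV\|\le c_1ar_0^{1-j},\quad\|\nabla\psi\|\le c_1\gamma s_0,\quad\|\nabla^2\psi\|\le c_1\gamma.$$

Choose

$$r_0=2c_1\gamma/\rho,\qquad a=\min\{C,2\gamma^2/\rho\},\qquad s_0=3r_0\sqrt{\ell/d}.$$

Then $\|\nabla^2V\|\le\gamma$, $\|\nabla^3F\|\le\rho$, and the gap is at most $9\gamma r_0^2$. For small enough $c$, this gap is at most $\Delta$, we have $s_0\le r_0$, and

$$\|\nabla\psi\|\le6c_1^2\frac{\gamma^2}\rho\sqrt{\frac\ell d}\le\min\Big\{qC,\frac{\gamma^2}\rho\Big\}\le\frac a2.\tag{10}$$

*The losses.* Let $h_0=2x^{(1)}$ and $h_1=h_0+\psi/(qC)$. Both have gradient norm in $[1,3]$. Give a fraction $q$ of the samples to each of

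$$U+2Ch_1,\qquad U-Ch_1,\qquad U+Ch_0,\qquad U-2Ch_0.$$

The remaining samples have loss $U+V/(1-4q)$. The average is $U+\psi+V=F$.

Every loss has Hessian norm at most $6c_1\gamma/q$, which is at most $L$ for small $c$. Each rare gradient is within $8C$ of the common one, so the variation is at most $256qC^2\le\sigma^2$.

*Indistinguishability.* The function $U$ vanishes on the open set $\Omega_v=\{|s|<2s_0\}\cup\{\|x\|>3r_0\}$. There the four rare clipped gradients cancel in pairs, and

$$G_i(x)=(1-4q)\,\mathrm{clip}_C\big(\nabla V(x)/(1-4q)\big).$$

This reply does not depend on $v$. Run the algorithm against it everywhere, and draw $v$ independently and uniformly from the sphere. Any fixed $x$ with $\|x\|\le3r_0$ satisfies

$$\Pr[|s|\ge2s_0]\le2e^{-2ds_0^2/(9r_0^2)}\le2e^{-\ell}.$$

Thus all queries and the output lie in $\Omega_v$ with probability at least $9/10$. On that event the run coincides with the run on the true problem. Some fixed $v$ achieves this probability.

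If $\|\hat x\|\le2r_0$, then $v^\top\nabla^2F(\hat x)v\le-2\gamma+\gamma=-\gamma$. If $\|\hat x\|>2r_0$ and $\hat x\in\Omega_v$, then $\|\nabla F(\hat x)\|\ge a-\|\nabla\psi(\hat x)\|\ge a/2$ by (10). □

## B Auxiliary lemmas

**Proof of Lemma 1.** Nonexpansiveness gives $\|G-\mathrm{clip}_C(\nabla F)\|\le\sigma$. Since $\sigma+C\tau\le C/8$, part (i) follows.

Suppose $\|\nabla F\|\le C/2$. By Markov's inequality, at most a fraction $4p$ of the samples have $\|\nabla f_{ij}\|\ge C$. Hence $\operatorname{tr}S\le4p$. The excess $a_{ij}=(\|\nabla f_{ij}\|-C)_+$ is at most $\|\nabla f_{ij}-\nabla F\|$, and the bias is

$$b:=G-\nabla F=-\mathbb E_{ij}[a_{ij}c_{ij}/C].$$

Only samples with $\|c_{ij}\|=C$ contribute. Cauchy–Schwarz gives $\langle b,u\rangle^2\le\sigma^2u^\top Su$ for every $u$. With (6),

$$ee^\top\preceq2\sigma^2S+2C^2\tau^2I\preceq2\sigma^2\hat S+(2\sigma^2\tau+2C^2\tau^2)I\preceq W.$$

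Finally, $\operatorname{tr}W\le2\sigma^2(4p+p/4)+\sigma^2p\le16\sigma^2p=\nu^2$. □

The next lemma is a truncated form of the Cramér–Rao inequality.

**Lemma B.1.** *Let $\zeta\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ and $\operatorname{tr}\Sigma\le r^2/4$. Let $\chi=(1-\|\zeta\|^2/r^2)_+$. For a continuously differentiable $\Phi:\mathbb R^d\to\mathbb R^d$ with Jacobian $\Phi'$, set*

$$A=\frac{\mathbb E[\chi\,\Phi'(\zeta)]}{\mathbb E\chi},\qquad\Gamma=\mathbb E\big[\mathbf 1_{\|\zeta\|<r}\Phi(\zeta)\Phi(\zeta)^\top\big].$$

*Then $A\Sigma A^\top\preceq4\Gamma$.*

*Proof.* Gaussian integration by parts gives, for all $u$ and $w$,

$$\mathbb E[\chi\,u^\top\Phi'w]=\mathbb E\Big[\mathbf 1_{\|\zeta\|<r}\,u^\top\Phi\,\Big(\chi\,w^\top\Sigma^{-1}\zeta+\frac2{r^2}w^\top\zeta\Big)\Big].$$

The inner parenthesis has $L^2$-norm at most $\|w\|_{\Sigma^{-1}}+\frac2{r^2}\|w\|_\Sigma\le\frac32\|w\|_{\Sigma^{-1}}$. Also $\mathbb E\chi\ge3/4$. Hence $u^\top Aw\le2\|u\|_\Gamma\|w\|_{\Sigma^{-1}}$. Take $w=\Sigma A^\top u$. □

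**Lemma B.2.** *Let $B$ be symmetric with $\|B\|\ge1$. If $\|B_k-B\|\le\eta:=1/(100\sqrt K)$ for $0\le k<K$, then $\|B_{K-1}\cdots B_0\|\ge2^{-K}$.*

*Proof.* Dividing all matrices by $\|B\|$, assume $\|B\|=1$. For a unit vector $u$, let $f(u)=\|Bu\|^2$. Suppose $f(u)\ge1/2$, and put $y=Bu/\|Bu\|$ and $\omega=f(y)-f(u)$. Expanding the square gives $\|(B^2-f(u)I)u\|^2=f(u)\,\omega$. Therefore $\omega\ge0$. Since $t=f(y)$ minimizes $\|(B^2-tI)y\|$,

$$\|(B^2-f(y)I)y\|\le\|(B^2-f(u)I)y\|\le\sqrt\omega.$$

Write $B_ku=\|Bu\|(y+e)$, where $\|e\|\le\sqrt2\eta$. Let $u'=(y+e)/\|y+e\|$. Using $\|y+e\|^2\ge1/2$,

$$f(u')-f(y)=\frac{\langle(B^2-f(y)I)(y+e),\,y+e\rangle}{\|y+e\|^2}\ge-4\sqrt\omega\|e\|-2\|e\|^2.$$

Consequently,

$$f(u')-f(u)\ge\omega-4\sqrt\omega\|e\|-2\|e\|^2\ge-6\|e\|^2\ge-12\eta^2.$$

Start at an eigenvector with $f=1$ and iterate. Since $12K\eta^2<1/2$, the bound $f\ge1/2$ persists. Each step multiplies the norm by at least $\sqrt{1/2}-\eta\ge1/2$. □

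Algorithm 1 calls a test only when $\|\hat G(x)\|\le2\nu$. Lemma 1 then gives $\|\nabla F(x)\|\le3\nu$. Below, $x$ is such a point and $H=\nabla^2F(x)$. Define the unbiased residual

$$R^*(\xi):=\nabla F(x+\xi)-P\xi.$$

Every probe of Algorithm 2 satisfies

$$\|P\xi\|\le r,\qquad\|\xi\|\le r/\lambda.\tag{11}$$

In Step 2 this holds because $P\succeq-\lambda I$ implies $D\succeq\lambda I$ and $\|PD^{-1}\|\le1$.

**Lemma B.3.** *Let $\lambda\ge100\sqrt{\rho\nu}$, and consider probes satisfying (11), starting from $P=0$.*

*(i) A passing probe has $\|\nabla F(x+\xi)\|\le C/2$ and $\|(H-P)\xi\|\le11\nu$.*

*(ii) At most $d\kappa^2$ models are used, and each has $\|P\|\le2\sqrt dL$.*

*Proof.* Taylor's theorem gives

$$\|R^*(\xi)-(H-P)\xi\|\le3\nu+\frac{\rho r^2}{2\lambda^2}\le4\nu.\tag{12}$$

If the probe passes, then $\|\hat G(x+\xi)\|\le106\nu\le C/8$. Lemma 1(i) gives $\|\nabla F(x+\xi)\|\le C/4$. Lemma 1(ii) then gives $\|R^*\|\le7\nu$, and (i) follows from (12).

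Suppose the probe fails, and let $u=R/\|R\|$. We claim that $\langle R^*,u\rangle\ge5\nu$. If $\|\nabla F(x+\xi)\|\le C/2$, this follows from $\|R-R^*\|\le\nu$. Otherwise let $g=\mathrm{clip}_C(\nabla F(x+\xi))$. Then $\|g\|>C/2$ and $\|R-g\|\le C/8+r\le C/4$, so $\langle g,u\rangle\ge\sqrt3C/4$. Since $\nabla F(x+\xi)=tg$ for some $t\ge1$, we get $\langle R^*,u\rangle\ge\sqrt3C/4-r\ge5\nu$.

By (12), the matrix $Y=\frac12(u\xi^\top+\xi u^\top)$ satisfies $\langle H-P,Y\rangle_F\ge\nu$. Also $\|Y\|_F\le\|\xi\|$. Update (4) adds $\nu Y/\|\xi\|^2$, so it decreases $\|H-P\|_F^2$ by at least

$$\nu^2/\|\xi\|^2\ge\lambda^2/10^4\ge\rho\nu.$$

Initially $\|H-P\|_F^2\le dL^2$. Both statements in (ii) follow. □

## C Proofs for CoPE

We use a standard consequence of McDiarmid's inequality. For independent copies $X_1,\dots,X_m$ of a random vector of norm at most $b$, with probability at least $1-\theta'$,

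$$\Big\|\frac1m\sum_lX_l-\mathbb EX_1\Big\|\le\frac{b\,\big(1+\sqrt{2\log(1/\theta')}\big)}{\sqrt m}.\tag{13}$$

We apply it to matrices in the Frobenius norm.

**Lemma C.1.** *Let $\lambda=100K^{1/4}\sqrt{\rho\nu}$. For a suitable $m=\mathcal O(d^2\kappa^4\log(d\kappa^2K/\theta'))$, Algorithm 2 is a $\lambda$-test with error probability at most $\theta'$. It makes $\tilde{\mathcal O}(d^3\kappa^6)$ queries.*

*Proof.* The query bound follows from Lemma B.3(ii). If Step 1 returns $w$, then Lemma B.3(i) gives

$$w^\top Hw\le-\mu+11\nu\mu/r\le-\lambda/2.$$

It remains to bound the probability of a wrong acceptance.

*The covariances stay bounded.* At a passing probe, Lemma 1(ii) applies. Hence $W_l\succeq0$ and $\operatorname{tr}(R_lR_l^\top+W_l)\le37\nu^2$. Every covariance formed by the algorithm is therefore positive definite, with

$$\operatorname{tr}\Sigma_k\le2400\nu^2\le r^2/4.\tag{14}$$

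*Each covariance dominates the propagated previous one.* In round $k$, apply Lemma B.1 to $\Sigma_k$ and $\Phi(\zeta)=R^*(D^{-1}\zeta)$. Call the resulting matrices $A_k$ and $\Gamma_k$. Let $\hat\Gamma_k$ be the empirical version of $\Gamma_k$ based on $\zeta_1,\dots,\zeta_m$.

For $\|\zeta\|<r$, we have $\|\Phi(\zeta)\|\le3\nu+Lr/\lambda+r\le103\kappa\nu$. There are at most $d\kappa^2K$ rounds over all models. Apply (13) conditionally on the past at the start of each round. For the stated $m$, with probability at least $1-\theta'$, every round satisfies

$$\Gamma_k\preceq\hat\Gamma_k+\frac{\nu^2}dI.$$

Work on this event. At a passing probe, Lemma 1(ii) gives $\Phi(\zeta_l)\Phi(\zeta_l)^\top\preceq2R_lR_l^\top+2W_l$. Thus every completed round satisfies

$$\Sigma_{k+1}\succeq32\Big(\hat\Gamma_k+\frac{\nu^2}dI\Big)\succeq32\Gamma_k\succeq8A_k\Sigma_kA_k^\top.\tag{15}$$

*Negative curvature forces growth.* Suppose the test accepts although $\lambda^-(x)>2\lambda$. Then $K$ rounds were completed with one model $P$. We have $A_k=(H_k-P)D^{-1}$, where $H_k$ is a weighted average of Hessians within distance $r/\lambda$ of $x$. Define

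$$B=D^{-1/2}(H-P)D^{-1/2},\qquad B_k=D^{-1/2}(H_k-P)D^{-1/2}.$$

Then $\|B_k-B\|\le\rho r/\lambda^2=1/(100\sqrt K)$. A bottom eigenvector $v$ of $H$ satisfies $v^\top(P-H)v\ge v^\top Dv$, so $\|B\|\ge1$.

Moreover, $A_k=D^{1/2}B_kD^{-1/2}$. By Lemma B.3(ii), the condition number of $D$ is at most $2\sqrt d\kappa$. Lemma B.2 therefore yields

$$\|A_{K-1}\cdots A_0\|^2\ge\frac{4^{-K}}{2\sqrt d\kappa}.$$

Iterating (15) from $\Sigma_0=\frac{\nu^2}dI$ and using (7), we obtain

$$\operatorname{tr}\Sigma_K\ge\frac{2^K\nu^2}{2d^{3/2}\kappa}\ge2500\nu^2.$$

This contradicts (14). □

Any symmetric $\hat H$ with $\|\hat H-H\|\le\lambda/2$ also gives a $\lambda$-test. One returns its bottom eigenvector if $\lambda_{\min}(\hat H)<-\lambda$, and accepts otherwise.

**Lemma C.2.** *For $\lambda=22pL$, there is a mean-only $\lambda$-test with error probability at most $\theta'$ and $\tilde{\mathcal O}(d^2p^{-2})$ queries.*

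*Proof.* Let $h=\frac C{4L\sqrt d}\min\{1,\frac{pL^2}{\rho C}\}$. On the cube $x+[-h,h]^d$, we have $\|\nabla F\|\le C/2$ and $\|\nabla^2F-H\|\le pL$.

For any two points of the cube, at most a fraction $8p$ of the samples are clipped at either point. Since $I-\mathrm{clip}_C$ is nonexpansive, $G-\nabla F$ is $8pL$-Lipschitz on the cube. The average $J$ of the almost-everywhere Jacobian of $G$ over the cube thus satisfies $\|J-H\|\le9pL$.

Draw a uniform point of the cube. Let $y^{k,\pm}$ be its projections onto the two faces normal to coordinate $k$. The matrix with columns $(G(y^{k,+})-G(y^{k,-}))/(2h)$ has expectation $J$ and Frobenius norm at most $\sqrt dL$. By (13), the average of $\tilde{\mathcal O}(dp^{-2})$ copies is within $pL$ of $J$ with probability at least $1-\theta'$.

The errors in (6) add at most $\sqrt dC\tau/h=pL$. Symmetrizing gives $\|\hat H-H\|\le11pL$. □

**Proof of Theorem 2.** At a gradient step, $\langle\hat G,\nabla F\rangle\ge\frac12\|\hat G\|^2$. If $\|\nabla F\|\le C/2$, this follows from Lemma 1(ii) and $\|\hat G\|>2\nu$. Otherwise Lemma 1(i) gives $\|\hat G\|\ge3C/8$ and $\langle\hat G,\mathrm{clip}_C(\nabla F)\rangle\ge\frac23\|\hat G\|^2$, which suffices. By smoothness, the step decreases $F$ by at least $\|\hat G\|^2/(8L)\ge\nu^2/(2L)$.

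At a curvature step with a correct $w$, the linear term has mean zero. The expected decrease is at least

$$\frac\lambda4\Big(\frac\lambda{2\rho}\Big)^2-\frac\rho6\Big(\frac\lambda{2\rho}\Big)^3=\frac{\lambda^3}{24\rho^2}.$$

Use Lemma C.1 or C.2 with $\theta'=\theta/(2T)$. Let $T'\le T$ count the moves made before termination or the first erroneous test. Summing the conditional decreases gives

$$\min\Big\{\frac{\nu^2}{2L},\frac{\lambda^3}{24\rho^2}\Big\}\,\mathbb ET'\le\Delta.$$

Hence $\Pr[T'=T]\le\theta/2$. Some test errs with probability at most $\theta/2$. Outside these events, CoPE stops at a correctly accepted point. There $\|\nabla F\|\le3\nu$ and $\lambda^-\le2\lambda$, which is (8).

To remove $K^{1/4}$, take $\lambda=100\sqrt{\rho\nu}$ in Algorithm 2. Replace the rounds of Step 2 by probes $D^{-1}\zeta$, where $\zeta$ ranges over an $(r/2)$-net of the sphere of radius $r$, of size at most $5^d$. If all probes pass, Lemma B.3(i) gives $\|(H-P)D^{-1}\|\le22\nu/r<1$. This matrix is similar to the symmetric matrix $B$ in the proof of Lemma C.1. Hence $\|B\|<1$, which forces $\lambda^-(x)\le2\lambda$. □

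**Proof of Corollary 1.** Replacing one sample changes $(G_i/C,S_i)$ by at most $\sqrt6/N\le3/N$ in Euclidean norm. Fact 1 gives $(\epsilon/2+\epsilon/2,\delta)$-LDP.

The averaged noise has $d+d^2$ entries of standard deviation $z/\sqrt M$. By Gaussian concentration, with probability at least $1-\theta$, its norm at all $Q$ queries is at most

$$\frac z{\sqrt M}\Big(2d+\sqrt{2\log(Q/\theta)}\Big)\le\tau.$$

This implies (6). Condition on the noise sequence, which is independent of the server's random draws, and apply Theorem 2. □

## D Proof for smoother individual losses

**Proof of Theorem 4.** Note that $\gamma_*'=p\min\{L,\sqrt{\rho C}\}$. For the lower bound, repeat the proof of Theorem 1 with $\omega=\min\{L/C,\sqrt{\rho/C}\}$. Every loss then has a $\rho$-Lipschitz Hessian, and $qC\omega\ge\gamma_*'/512$.

For the upper bound, we construct a test for Algorithm 1. At a test point $x$, let $\mathcal I$ be the set of samples with $\|c_{ij}(x)\|>C/2$. Since $\|\nabla F(x)\|\le C/4$, it contains at most a fraction $16p$ of the samples.

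Fix a unit vector $v$. Let $e_{ij}=\nabla f_{ij}-\nabla F$ and $a_{ij}=\|(\nabla^2f_{ij}(x)-H)v\|$. If $a_{ij}\ge a$, Taylor's theorem at $t=a/(2\rho)$ gives

$$\|e_{ij}(x+tv)-e_{ij}(x)\|\ge ta-\rho t^2=\frac{a^2}{4\rho}.$$

The left-hand side has mean square at most $4\sigma^2$. Hence at most a fraction $64\rho^2\sigma^2/a^4$ of the samples have $a_{ij}\ge a$. It follows that

$$\mathbb E_{ij}[\mathbf 1_{\mathcal I}a_{ij}]\le16p\sqrt{\rho C}+\int_{\sqrt{\rho C}}^\infty\frac{64\rho^2\sigma^2}{a^4}\,da\le38p\sqrt{\rho C}.$$

This average is also at most $32pL$, since $a_{ij}\le2L$. Because $\mathbb E_{ij}[\nabla^2f_{ij}(x)-H]=0$, the average Hessian outside $\mathcal I$ is within $38\gamma_*'/(1-16p)\le39\gamma_*'$ of $H$.

Samples outside $\mathcal I$ remain unclipped within distance $C/(2L)$ of $x$. Coordinate differences with step $h\le C/(2L)$ recover their average Hessian within $\sqrt d\rho h/2$, using $d$ further queries. Choose $h$ so that this error is at most $\gamma_*'$, and symmetrize. This gives a $\lambda$-test with $\lambda=80\gamma_*'$, and the proof of Theorem 2 applies. □
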